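# Near-Exact Scenario Tests for Safety under Unmatched Uncertainty in Single-Input Single-Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much actuator authority the best combination of estimator and controller needs to keep a scalar output inside prescribed intervals. For a chain of $r$ integrators with additive uncertainty, we prove that the answer is determined, within any factor $1+\varepsilon$, by tests that involve $k(r,\varepsilon)$ scenarios, each checked at one time. The safe intervals are not relaxed. The number $k$ is independent of the horizon, the sensor noise, the uncertainty set, and the relative degree of the uncertainty. We extend the result to Lipschitz nonlinear plants in normal form on a finite horizon, provided that the past of the uncertainty in the dynamics is known. For stable single-input single-output linear plants, a horizon-free test exists if and only if the plant is minimum phase. The theorem for chains fails for $\varepsilon=0$ and for two outputs. These are existence results, and our bounds on $k$ are large.

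**Index Terms**—Constrained control, control barrier functions, finiteness principles, robust control, unmatched uncertainty.

## I. Introduction

A safety filter can protect a system only if its actuators are strong enough. Unmatched uncertainty makes this hard to assess, because it can move the constrained output before the input has had time to act.

Control barrier functions (CBFs) [1] and high-order CBFs [2] turn safety into an inequality on the input. Daş and Burdick [3] insert an uncertainty estimate and its error bound into this inequality. They assume that the input relative degree (IRD) exceeds the disturbance relative degree (DRD) by at most one. Later designs treat larger differences [4], [5]. These conditions are sufficient, provided that an admissible input satisfies them. When none does, they do not reveal whether another estimator or controller would succeed.

Invariant-set iterations and reachability analysis answer that question by a recursion over the entire horizon [6], [7]. The authority needed by a given invariant set is studied in [8], and closed-form sufficient conditions for infeasibility appear in [9]. Scenario methods [10], [11] use finitely many realizations and give probabilistic guarantees.

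The closest results come from Whitney's extension problem [12]. Fefferman, Israel, and Luli [13] showed that pointwise convex constraints on a smooth function on Euclidean space can be tested on subsets of bounded size. Fefferman and Shvartsman [14] proved the analogue for Lipschitz maps on metric spaces. Both theorems lose a constant factor in the norm, which for an actuator would mean oversizing by that factor. Fefferman and Klartag [15] showed that, for $C^2$ interpolation in the plane, larger subsets do not bring the factor down to one.

We show that the factor does tend to one for causal control of a single output. Our contributions are:

1. For an integrator chain with additive uncertainty of any DRD and interval constraints, tests of size $k(r,\varepsilon)$ determine the least authority within a factor $1+\varepsilon$, on every horizon (Theorem 1).
2. A corresponding result holds for Lipschitz nonlinear plants in normal form, although the problem is no longer convex. Here the horizon is finite, $k$ depends on it and on bounds for the plant, and past uncertainty in the dynamics must be known (Theorem 2).
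3. Among stable single-input single-output linear plants, horizon-free tests exist exactly for the minimum-phase ones (Theorem 3).

Section II formulates the problem, and Section III proves the theorems. Section IV gives an application and two counterexamples. Section V concludes.

## II. Preliminaries

***Notation:*** $V_j$ is the space of real polynomials of degree less than $j$, with $V_0=\{0\}$ and $\mathcal P=V_r$. The letter $C$ denotes constants that depend only on $r$, unless stated otherwise.

### A. Scenarios and Safety Tests

Let $\Omega$ be an arbitrary nonempty set of *scenarios*. The horizon is $[0,T]$ or $[0,\infty)$. A scenario $\omega$ fixes the uncertainty, the sensor noise, and closed intervals $K_\omega(t)$, possibly unbounded. Safety means $y_\omega(t)\in K_\omega(t)$ for all $\omega$ and $t$.

Information is described by the time $t_*(\omega,\omega')\in[0,\infty]$ at which two scenarios become distinguishable. This function is symmetric, equals $\infty$ on the diagonal, and satisfies
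$$t_*(\omega,\omega'')\ge\min\{t_*(\omega,\omega'),\,t_*(\omega',\omega'')\}.$$

**Definition 1** (Strategy). A *strategy* is a family of measurable scalar inputs with $u_\omega=u_{\omega'}$ almost everywhere on $[0,t_*(\omega,\omega'))$. Its *authority* is $\sup_\omega\|u_\omega\|_\infty$.

**Definition 2** (Test). A *test* is a finite set $S$ of pairs $(\omega,t)$. A strategy *passes* $S$ if $y_\omega(t)\in K_\omega(t)$ on $S$. Let $\mu(S)$ be the infimal authority of such strategies, and put $\mu_k=\sup_{|S|\le k}\mu(S)$. Let $\mu_\infty$ be the infimal authority of safe strategies. An empty infimum is $\infty$.

Clearly $\mu_k\le\mu_\infty$. Our basic plant is
$$\dot x_i=x_{i+1}+\Delta_{\omega,i}(t)\quad(i<r),\qquad \dot x_r=u+\Delta_{\omega,r}(t),\qquad y=x_1. \tag{1}$$
The signals $\Delta_\omega$ are locally integrable, and $x(0)$ may depend on $\omega$. The IRD is $r$, and the DRD may be any of $1,\dots,r$.

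*Remark 1.* Suppose that a linear plant has linear sensors, possibly noisy, sampled, or delayed. Subtracting the known effect of $u$ from the measurements leaves a signal that depends only on $\omega$, the purified output of [16]. Let $t_*$ be the first time at which two such signals differ. Then every well-posed causal output feedback defines a strategy, and every strategy can be implemented from the measurements. Thus $\mu_\infty$ optimizes over all estimators as well as all controllers.

For linear plants, we subtract the unforced output from $K_\omega(t)$. Plant (1) then becomes $p^{(r)}=u$, with zero initial state and constraints $p\in K_\omega(t)$.

A test $S=\{(\omega_e,t_e)\}$ with intervals $K_e$ is a finite-dimensional problem. By convex separation, $\mu(S)\le M$ if and only if, for every $\lambda\in\mathbb R^{S}$,
$$\sum_e\inf_{y\in K_e}\lambda_e y\le M\int_0^\infty\sum_{G\in\Pi(t)}\Big|\sum_{e\in G,\ t_e>t}\lambda_e\frac{(t_e-t)^{r-1}}{(r-1)!}\Big|\,dt. \tag{2}$$
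Here $\Pi(t)$ partitions $S$ into the groups that are still indistinguishable at time $t$.

### B. The Scenario Tree

Identify $(\omega,t)$ with $(\omega',t)$ when $t\le t_*(\omega,\omega')$. The result is a tree with root $o$, and strategies are functions on it. A node $a$ has time $t_a$, and $d$ denotes path distance. The *window* $W(a,\delta)$ consists of $a$ and its descendants up to time $t_a+\delta$. Its *end nodes* are those at that time.

A *local trajectory* $p$ on a window is generated by one state at $a$ and a bounded input $p^{(r)}$ on the window. A *trajectory* is defined on the whole tree and has zero state at $o$. Write $\|p\|$ for the essential supremum of $|p^{(r)}|$. We identify the state at $b$ with the Taylor polynomial $J_bp\in\mathcal P$, and set
$$|P|_{a,\delta}=\max_{0\le i<r}|P^{(i)}(t_a)|\,\delta^{i-r}.$$
These norms are uniformly equivalent when the scales are comparable and the times differ by $O(\delta)$. For $s\le\delta$ and $d(a,b)\le3\delta$,
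$$|P|_{a,\delta}\le\frac s\delta|P|_{a,s},\qquad |J_bp-J_ap|_{a,\delta}\le C\|p\|\frac{d(a,b)}{\delta}. \tag{3}$$

A *multiplier of size $\theta$ at $(a,\delta)$* is a function $\chi$ on the tree that is smooth along branches, vanishes beyond distance $3\delta$ from $a$, and satisfies $|\chi^{(i)}|\le\theta\delta^{-i}$ for $0\le i\le r$. The Leibniz rule gives
$$\|\chi p\|\le C\theta\,\big(\|p\|+|J_ap|_{a,\delta}\big). \tag{4}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Let $a^-$ be the ancestor of $a$ at time $\max\{0,t_a-\delta\}$. Put $\psi_{a,\delta}(b)=\psi((t_b-t_a)/\delta)$ on $a^-$ and its descendants, and zero elsewhere. This is a multiplier of size $C$ at $(a,\delta)$.

**Problem 1.** Given $\varepsilon>0$, find a test size $k$, independent of $\Omega$, $t_*$, and the safe intervals, such that $\mu_\infty\le(1+\varepsilon)\mu_k$.

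## III. Main Result

We first study the states from which small tests can be passed. We then solve Problem 1 for chains, and use that solution to treat other plants.

### A. Test-Feasible States

For a linear plant, the strategies of authority at most $M$ form a compact set in the product of the weak-star topologies. Each constraint defines a closed subset. Finite infima in Definition 2 are therefore attained, and it suffices to treat a finite family $E$ of constraints, with bounds independent of $E$.

We keep only the scenarios occurring in $E$ and prolong their branches to infinite time. Inputs on this subtree extend by zero to the original tree. Call a node *special* if it is the root, a branching node, or carries a constraint. Let $h_0>0$ be smaller than all distances between distinct special nodes. A window of length at most $h_0$ contains at most one special node, since the last common ancestor of two special nodes is special.

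In Lemmas 1–3, a constraint is either $p(c)\in K$ or a *pin* $J_cp=X$. If $f$ and $g$ meet a constraint of either kind, then so does $f+\chi(g-f)$ for smooth $0\le\chi\le1$.

Following [12], [13], let $\Gamma_\ell(a,M)$ be the set of $X\in\mathcal P$ with this property: any $(r+1)^\ell$ or fewer constraints are met by a trajectory with $J_ap=X$ and $\|p\|\le M$. This set is convex and decreases with the *level* $\ell$. Its elements satisfy every constraint at $a$.

**Lemma 1** (Transport). *If $X\in\Gamma_{\ell+1}(a,M)$ and $b$ is any node, then some trajectory has $\|p\|\le M$, $J_ap=X$, and $J_bp\in\Gamma_\ell(b,M)$.*

*Proof.* For each $S\subset E$ with $|S|\le(r+1)^\ell$, consider the states at $b$ of trajectories that meet $S$, pass through $X$ at $a$, and have norm at most $M$. Any $r+1$ of these convex sets intersect. By Helly's theorem they all do. ∎

**Lemma 2** (Multiples). *Let $1\le j\le r$ and $R\ge1$. Suppose that $H\in\mathcal P$ has $|H|_{a,\delta}\le R$, and that $|H^{(i)}(t_a)|\ge\delta^{r-i}/R$ for some $i<j$. For every $Z\in\mathcal P$ there is a multiplier $\chi$ at $(a,\delta)$, of size $C_R|Z|_{a,\delta}$, with*
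$$J_a(\chi H)-Z\in V_{j-1}.$$
*Here $C_R$ depends only on $r$ and $R$. For $j=1$, one can take $C_R=CR^{2r}$.*

*Proof.* Rescale to $t_a=0$ and $\delta=1$. The polynomial $H$ vanishes at zero to order at most $j-1$. Its multiples modulo $t^r$ therefore include $t^{j-1},\dots,t^{r-1}$, so $Q\mapsto J_a(QH)$ maps $\mathcal P$ onto $\mathcal P/V_{j-1}$. The admissible $H$ form a compact set, so these maps have uniformly bounded right inverses. Take $\chi=\psi_{a,\delta}Q$. For $j=1$, let $Q$ be the Taylor polynomial of $Z/H$. ∎

We next need a crude bound with an unspecified constant. Its proof adapts the method of [13], [14] to a scalar output on a tree.

**Lemma 3** (Crude bound). *Put $\ell_0=2r+1$ and $k_0=(r+1)^{\ell_0}$. There is $C_0=C_0(r)\ge1$ with the following property. If any $k_0$ or fewer constraints can be met with norm at most $M>0$, then all can be met with norm at most $C_0M$. In particular, every $X\in\Gamma_{\ell_0}(b,M)$ is the state at $b$ of such a trajectory.*

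*Proof.* The last assertion follows by adding a pin at $b$. For the first, scale to $M=1$ and include the pin $J_op=0$ in $E$. We prove the following claim by induction on $j=0,\dots,r$. Constants may depend on $r$ and $R$.

*Claim.* Let $W=W(a,\delta)$ and $P\in\mathcal P$. Suppose that every $b\in W$ has a state
$$P_b\in\Gamma_{2j}(b,R)\cap(P+V_j),\qquad |P_b-P|_{a,\delta}\le R.$$
Then a local trajectory meets all constraints in $W$, with $\|p\|\le C$ and $|J_ap-P|_{a,\delta}\le C$.

The lemma is the case $j=r$, $a=o$, $P=0$, with $\delta$ beyond all constraints. The states $P_b$ then come from Lemma 1.

For $j=0$, take $p=P$. Let $j\ge1$, and reduce $h_0$ so that $h_0\le\delta$. Call $c\in W$ *wide at scale* $s\le\delta$ if some $X\in\Gamma_{2j-1}(c,R)$ has $|X-P_c|_{c,s}\ge1$, with the maximum attained at a derivative of order less than $j$. Wideness persists as $s$ decreases. Let $s(c)$ be the supremum of the wide scales, or zero if there are none. Define
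$$\rho(b)=\inf_{c\in W}\big\{\max\{h_0,s(c)/2\}+d(b,c)\big\}.$$
This function is 1-Lipschitz, with values in $[h_0,\delta]$.

*Nearby states agree.* We show that, for $b,b'\in W$,
$$d(b,b')\le\rho(b)\ \Longrightarrow\ |P_b-P_{b'}|_{b,\rho(b)}\le C. \tag{5}$$
Put $s=4\rho(b)$. If $s>\delta$, use the hypothesis of the claim. Otherwise, some $c$ within distance $2\rho(b)$ of $b$ is not wide at scale $s$. Transport $P_b$ to $X\in\Gamma_{2j-1}(c,R)$, so that $|X-P_b|_{c,s}\le C$. The derivatives of order at least $j$ of $X-P_c$ and $X-P_b$ coincide. As $c$ is not wide, $|X-P_c|_{c,s}\le C$. The same argument applies to $b'$, which proves (5).

*Local solutions exist.* We find a constant $\kappa\in(0,1]$ and local trajectories $p_b$ meeting the constraints in $W(b,\kappa\rho(b))$, with
$$\|p_b\|\le C,\qquad |J_bp_b-P_b|_{b,\rho(b)}\le C. \tag{6}$$
If $\rho(b)=h_0$, transport $P_b$ to the special node of the window, or use $p_b=P_b$ if there is none.

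Otherwise $b$ is wide at scale $s=\rho(b)$. By convexity, we can choose the witness $X=P_b+H$ with $|H|_{b,s}=1$. Put $\bar P=P_b+H/2$. If $f_0$ and $f_1$ meet a test and pass through $P_b$ and $X$, then $(f_0+f_1)/2+\chi(f_1-f_0)$ meets it whenever $|\chi|\le\frac12$. Lemma 2 and (4) therefore give $\kappa_1>0$ such that, for every $Z$ with $|Z|_{b,s}\le\kappa_1$, the set
$$\Gamma_{2j-1}(b,C)\cap(\bar P+Z+V_{j-1})$$
contains a state within distance $C$ of $\bar P$.

Choose such states for the vertices $Z$ of this cube, and transport them to any $b'\in W(b,\kappa s)$. For small $\kappa$, each moves by less than $\kappa_1$. A nonzero linear functional that vanishes on $V_{j-1}$ thus takes both signs on their differences from $\bar P$. Hence their convex hull meets $\bar P+V_{j-1}$. The claim for $j-1$ now gives (6).

*Patching.* Start with $p_a$. After an update at $b$, update again at the descendants $b'$ lying $\kappa\rho(b)/3$ later. Between the update at $b'$ and the following one, use $(1-\vartheta)p_b+\vartheta p_{b'}$, where $\vartheta$ is a rescaled smooth step from zero to one. Both terms are defined there, because $\frac23\rho(b)\le\rho(b')\le\frac43\rho(b)$. The result meets the constraints. Its norm is bounded by (5), (6), and the Leibniz rule. There are finitely many updates, since $\rho\ge h_0$. ∎

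From now on, $E$ consists of interval constraints $p(c_e)\in K_e$, and $\mu_{k_0}\le1$. Let $\mathcal F$ be the nonempty set of safe trajectories of norm at most $3C_0$. Let $w_e$ be the length of the compact interval $\{f(c_e):f\in\mathcal F\}$. It measures the room available at constraint $e$, and it may be zero.

Call $p$ *$\tau$-safe* if $\operatorname{dist}(p(c_e),K_e)\le\tau w_e$ for all $e$. Write $\Gamma^\tau_\ell(a)$ for the set $\Gamma_\ell(a,1+\tau)$ formed with these enlarged intervals. The condition $X\in\Gamma_\ell^\tau(a)$ is jointly convex in $(X,\tau)$. Put $\tau_0=1/(6k_0C_0)$.

**Lemma 4** (Room).

*(i) There is a trajectory $F$ with $\|F\|\le3C_0^2$ such that $(1-2k_0\tau)p+2k_0\tau F$ is safe whenever $p$ is $\tau$-safe and $\tau\le\tau_0$.*

*(ii) If $X,Y\in\Gamma^{\tau_0}_{\ell_0}(b)$, then some trajectory $H$ has $J_bH=Y-X$ and*
$$\|H\|\le4C_0,\qquad |H(c_e)|\le2w_e\quad\text{for all }e. \tag{7}$$

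*Proof.* Shorten each interval $\{f(c_e):f\in\mathcal F\}$ by $w_e/(2k_0)$ at both ends. Given at most $k_0$ constraints, choose for each of them two members of $\mathcal F$ attaining the original endpoints. The average of all these trajectories meets the shortened intervals. Lemma 3 gives $F$ meeting all shortened intervals, and (i) follows.

For (ii), apply Lemma 3 to the enlarged intervals. It gives $\tau_0$-safe trajectories $f$ and $g$ through $X$ and $Y$, of norm at most $2C_0$. Their mixtures with $F$ in (i), with weight $1/(3C_0)$ on $F$, belong to $\mathcal F$. Hence $\frac23|g(c_e)-f(c_e)|\le w_e$. Take $H=g-f$. ∎

### B. Near-Exact Tests for Integrator Chains

Each transport uses up one level, so a long trajectory must repeatedly return to a state of high level. Such a renewal costs a constant amount of authority. We dilute this cost by averaging many copies that are renewed in turn, an idea also used in averaging fixed horizon control [17]. The difficulty is to get from one renewal to the next with almost no loss. We will see that the discrepancy removed by a renewal itself certifies enough room to do so.

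An *$(\ell,\tau)$-passage* of $W(a,\delta)$ from $X$ is a local trajectory with $J_ap=X$ and $\|p\|\le1+\tau$ that is $\tau$-safe on the window and has $J_cp\in\Gamma_\ell^\tau(c)$ at every end node.

**Lemma 5** (Passage). *There are $C_1=C_1(r)\ge2$ and integers $D_j(\varepsilon)\le C\varepsilon^{-C}$, for $0\le j\le r$, with the following property. Let $\varepsilon>0$, $0\le\tau\le\tau_0-\varepsilon$, $\ell\ge\ell_0$, and $L=\ell+D_j(\varepsilon)$. Let $W=W(a,\delta)$ and $X\in\Gamma^\tau_L(a)$. Suppose that*
$$(J_bp+V_j)\cap\Gamma^\tau_L(b)\ne\emptyset \tag{8}$$
*for every $b\in W$ and every local trajectory from $X$ with $\|p\|\le C_1$. Then $W$ has an $(\ell,\tau+\varepsilon)$-passage from $X$.*

*Proof.* For $j=0$, take $D_0=0$ and apply zero input. Let $j\ge1$, and assume the lemma for $j-1$.

Call $(b,\rho)$ *admissible* if $\rho=h_0$, or if some trajectory $H$ satisfies (7) together with
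$$J_bH\in V_j,\qquad |J_bH|_{b,\rho}=1.$$
By (3), there is $\lambda=\lambda(r)\in(0,1)$ such that, in the second case, for some $i<j$,
$$|J_cH|_{c,\rho}\le2,\qquad |H^{(i)}(c)|\ge\tfrac12\rho^{r-i}\qquad\text{for all }c\in W(b,\lambda\rho). \tag{9}$$
An *epoch* is a window $W(b,s)$ with $(b,\rho)$ admissible and $s\le\lambda\rho$.

*Step 1: crossing an epoch.* Given $\varepsilon'>0$, we find $D'$, depending only on $r$ and $\varepsilon'$, with this property. If $\ell'\ge\ell_0$ and $\tau'+2r\varepsilon'\le\tau_0$, then an epoch has an $(\ell',\tau'+2r\varepsilon')$-passage from every state in $\Gamma^{\tau'}_{\ell'+D'}(b)$.

If $\rho=h_0$, transport the state to the special node, if there is one, and then to each end node. This uses at most two levels.

Otherwise, let $c$ be in the epoch, and let $\chi$ be a multiplier of size $\theta$ at $(c,\rho)$. Adding $\chi H$ to a trajectory increases its norm by at most $C\theta$. It changes the value at $c_e$ by at most $2\theta w_e$. Suppose now that $Z\in\Gamma^\sigma_m(c)$ and $|Z'-Z|_{c,\rho}\le\theta$. Lemma 2 and (9) give
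$$(Z'+V_{j-1})\cap\Gamma^{\sigma+C\theta}_m(c)\ne\emptyset. \tag{10}$$
If also $|H(c)|\ge\zeta\rho^r$, where $0<\zeta\le\frac12$, then the case $j=1$ of Lemma 2 gives
$$Z'\in\Gamma_m^{\sigma+C\zeta^{-2r}\theta}(c). \tag{11}$$

Let $\eta\le1$ be a small constant multiple of $\varepsilon'$. Put $\zeta=(\eta/2)^r/4$ and $N'=\lceil C\zeta^{-2r}/\varepsilon'\rceil$. We cross the epoch in phases of two kinds, each cut off at the end of the epoch. Let a phase start at $c$ with state $Z\in\Gamma^\sigma_m(c)$.

*Short phase.* If $|H(c)|\le\zeta\rho^r$, the phase lasts for time $\eta\rho$. Transport $Z$ to any node $c'$ of the phase. By (3), the result is within $C\eta$, in the norm $|\cdot|_{c',\rho}$, of every state reachable there with authority $C_1$. By (10), hypothesis (8) holds for $j-1$, at level $m-1$ and tolerance $\sigma+\varepsilon'/2$. The induction hypothesis gives a passage of the phase. It loses $1+D_{j-1}(\varepsilon'/2)$ levels and adds $\varepsilon'$ to the tolerance.

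*Regular phase.* If $|H(c)|>\zeta\rho^r$, the phase lasts on each branch until $|H|=\zeta\rho^r$. Place grid nodes at time steps $\rho/N'$ from $c$. Transport $Z$ successively from each grid node to the next ones. The inputs of these transports are not causal, since each depends on its destination. We therefore apply each of them one step late, and use zero input on the first step. This defines a causal $p$ with $\|p\|\le1+\sigma$.

Along a branch, the delay shifts the forced response by time $\rho/N'$. At grid nodes, it thus changes the state by at most $C/N'$ at scale $\rho$. One further transport handles nodes between grid times. Hence, at every node $c'$ of the phase, $J_{c'}p$ is within $C/N'$ of $\Gamma^\sigma_{m-N'-1}(c')$. By (11),
$$J_{c'}p\in\Gamma^{\sigma+\varepsilon'}_{m-N'-1}(c').$$
In particular, $p$ is $(\sigma+\varepsilon')$-safe during the phase.

*Counting phases.* Suppose that one branch contains $i+1$ short phases, with $i$ as in (9). Their starting times are at least $\eta\rho$ apart, and $|H|\le\zeta\rho^r$ at each. The mean value theorem for divided differences gives a point of the epoch where
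$$|H^{(i)}|\le(2/\eta)^i\zeta\rho^{r-i}\le\tfrac14\rho^{r-i}.$$
This contradicts (9). Each branch therefore has fewer than $r$ short phases and at most $2r$ phases in total. Step 1 follows with
$$D'=2r\big(N'+1+D_{j-1}(\varepsilon'/2)\big).$$

*Step 2: staggered renewal.* Put
$$N=\lceil2C_1/\varepsilon\rceil,\qquad \varepsilon'=\frac{\varepsilon}{4r(N+1)},\qquad D_j(\varepsilon)=(N+1)D'.$$
We run $N$ copies from $X$ through common epochs, numbered consecutively along each branch. A state has *age* $q$ if it has crossed $q$ epochs since it was taken from $\Gamma^\tau_L$. By Step 1, it then lies in $\Gamma^{\tau+2rq\varepsilon'}_{L-qD'}$.

At the initial node $b$ of epoch $\nu$, select copy $\nu$ modulo $N$, and let $X_b$ be its state. Its norm so far is at most $C_1$, as verified below. By (8), there is
$$Y_b\in(X_b+V_j)\cap\Gamma^\tau_L(b).$$
Let $\rho\ge h_0$ be least with $|Y_b-X_b|_{b,\rho}\le1$. If $\rho>h_0$, equality holds. Thus $(b,\rho)$ is admissible by Lemma 4(ii). Take $W(b,\lambda\rho)\cap W$ as the epoch.

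Step 1 gives passages from the states of all copies and from $Y_b$. Each unselected copy follows its own passage. The selected copy follows
$$(1-\vartheta)p^{X}+\vartheta p^{Y},$$
where $p^X$ and $p^Y$ are the passages from $X_b$ and $Y_b$, and $\vartheta$ is a smooth step from zero to one over time $\lambda\rho$. After a complete epoch, this copy has the state of $p^Y$, which has age one. No age exceeds $N+1$. Hence all passages have level at least $\ell$ and tolerance at most $\tau+\varepsilon/2$. The construction ends after finitely many epochs, since $\rho\ge h_0$.

The two blended passages have norm at most two, and their initial states differ by at most one at scale $\rho$. The norm of the blend is therefore bounded in terms of $r$ alone. If $W$ ends at $c$ during a blend, take trajectories $f$ and $g$ that meet a given level-$\ell$ test through $J_cp^X$ and $J_cp^Y$. Then $f+\vartheta\psi_{c,\rho}(g-f)$ meets that test through the blended state, again with norm bounded in terms of $r$. Fix $C_1$ above both bounds. The blended state then lies in $\Gamma^{C_1}_\ell(c)$.

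Only one copy is blending at any node. By convexity, the average of the $N$ copies is a passage of level $\ell$ and tolerance
$$\tau+\varepsilon/2+C_1/N\le\tau+\varepsilon.$$
Finally, $1/\varepsilon'\le C\varepsilon^{-2}$, and $N'$ is polynomial in $1/\varepsilon'$. The bound on $D_j$ follows by induction. ∎

**Theorem 1.** *For every $r\ge1$ and $\varepsilon\in(0,1]$, there is an integer $k=k(r,\varepsilon)\le\exp(C\varepsilon^{-C})$ such that plant (1) satisfies*
$$\mu_k\le\mu_\infty\le(1+\varepsilon)\mu_k$$
*for every finite or infinite horizon, scenario set, information structure $t_*$, and family of closed safe intervals.*

*Proof.* By scaling and compactness, it suffices to assume that $\mu_k\le1$ and to meet a finite family $E$ with norm at most $1+\varepsilon$. Put
$$\tau=\frac{\varepsilon}{1+6k_0C_0^2}\le\tau_0,\qquad L=\ell_0+D_r(\tau),\qquad k=(r+1)^{L+1}.$$
Then $0\in\Gamma^0_{L+1}(o)$. By Lemma 1, every $\Gamma^0_L(b)$ is nonempty, which is (8) for $j=r$. Apply Lemma 5 on a window containing $E$. It gives a $\tau$-safe trajectory of norm at most $1+\tau$. Lemma 4(i) turns this into a safe trajectory of norm at most $1+\tau+6k_0C_0^2\tau=1+\varepsilon$. ∎

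*Remark 2.* Regard $\mu_k$ as a function of a known initial state $x_0$. Let $\mathcal C_M$ be the set of all initial states from which some strategy of authority at most $M$ is safe. Then
$$\{x_0:\mu_k(x_0)\le M/(1+\varepsilon)\}\subset\mathcal C_M\subset\{x_0:\mu_k(x_0)\le M\}.$$
Both bounding sets are described by the inequalities (2). These contain no controller, no estimator, and no derivative of the uncertainty.

### C. Near-Exact Tests for Nonlinear Plants

Consider $x=(z,\xi)\in\mathbb R^r\times\mathbb R^{n-r}$, with output $y=z_1$ and
$$\dot z_i=z_{i+1}+\Delta_{\omega,i}(t)\ \ (i<r),\qquad \dot z_r=f_\omega(t,x)+g_\omega(t,x)u,\qquad \dot\xi=\phi_\omega(t,x). \tag{12}$$

**Assumption 1.** For some $\Lambda\ge1$:

- The horizon $T$ and the magnitudes of $x(0)$, $\Delta_\omega$, $f_\omega(t,0)$, and $\phi_\omega(t,0)$ are at most $\Lambda$.
- All data are measurable in $t$, and $f_\omega,\phi_\omega$ are $\Lambda$-Lipschitz in $x$.
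- The gain $g_\omega$ is $\Lambda$-Lipschitz in $(t,x)$, with $1/\Lambda\le g_\omega\le\Lambda$.
- The initial state is common to all scenarios, and the dynamics of $\omega$ and $\omega'$ agree up to time $t_*(\omega,\omega')$.

The last condition holds for additive disturbances under exact state measurement. It does not require the safe intervals to be known. No stability of the zero dynamics is assumed.

**Theorem 2.** *For every $n$, $\Lambda$, and $\varepsilon\in(0,1]$, there is $k=k(n,\Lambda,\varepsilon)$ with the following property. Let (12) satisfy Assumption 1. If every test of size at most $k$ can be passed with authority at most one, then a safe strategy of authority at most $1+\varepsilon$ exists.*

*Proof.* Put $\varepsilon_1=\varepsilon/20$, and take $k_1=k(r,\varepsilon_1)$ from Theorem 1. Constants may depend on $n$, $\Lambda$, and $\varepsilon$. We will choose, in order, a small $\sigma$, a small $\delta_0$, a large $N_1$, and a large $N$. Set $k=k_1(2N+1)^N$. The state $x^u$ under a strategy $u$ is a function on the tree.

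*Step 1: a reference strategy.* Divide the horizon into $N$ equal steps. The *label* of an input on a step is its mean, rounded to a multiple of $1/N$. Inputs bounded by one have $2N+1$ possible labels.

We assign a label to every grid node $c$ of depth $i\ge1$ so that the following holds. Each test of size at most $k_1(2N+1)^{N-i}$ is passed by a strategy of authority at most one that has the assigned labels on all steps leading to $c$. The hypothesis is this statement at the root. If each candidate label at $c$ failed on some test, the union of those tests would contradict the statement at the preceding grid node. So the labels exist.

Let $v$ equal, on each step, the label of its initial node, with $v=0$ on the first step. Then $v$ is causal and $|v|\le1$. Given any node $c$ and any test of size at most $k_1$, some strategy $u$ of authority at most one passes the test and has $|\int_0^t(u-v)|\le C/N$ along the path to $c$. The function $G(t)=g(t,x^v(t))$ is Lipschitz. Integration of $G(u-v)$ by parts and Gronwall's inequality give
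$$|x^u(c)-x^v(c)|\le C/N. \tag{13}$$

*Step 2: comparison with a chain.* Extend $G$ constantly to negative times, and mollify it using past values only. This gives a function $\gamma\in[1/\Lambda,\Lambda]$ on the tree with $|G/\gamma-1|\le\varepsilon_1$ and derivatives up to order $r$ bounded by $C$. Let $q$ be the trajectory with $q^{(r)}=v$, and define
$$p^u=q+(y^u-y^v)/\gamma.$$
The unmatched terms cancel in $y^u-y^v$. Hence $p^u$ is a trajectory of the chain, and differentiation gives
$$|(p^u)^{(r)}-u|\le\big(\varepsilon_1+C|x^u-x^v|\big)(1+|u|). \tag{14}$$

Conversely, every trajectory $p$ equals $p^u$ for some strategy $u$. Indeed, $p$ determines $z$, the last equation of (12) determines $\xi$, and the equation for $z_r$ determines $u$. Gronwall's inequality gives
$$\sup|x^u-x^v|\le C\max_{i<r}\sup|(p-q)^{(i)}|. \tag{15}$$

Impose on the chain the interval constraints
$$p-q\in\frac{K_\omega(t)-y^v}{\gamma}\cap[-\sigma,\sigma]. \tag{16}$$

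*Step 3: passing the chain tests.* Take a test of size at most $k_1$, with nodes $c_l$. For each $l$, Step 1 gives a strategy $u_l$ that passes the whole test for (12) and satisfies (13) at $c_l$. Put $p_l=p^{u_l}$. By (14), $|p_l^{(r)}|\le1+3\varepsilon_1$ within distance $3\delta_0$ of $c_l$, once $\delta_0$ and $1/N$ are small.

For $\delta=2^{-m}\delta_0$, $1\le m\le N_1$, define
$$p_\delta=q+\sum_l\chi_l(p_l-q),\qquad \chi_l=\psi_{c_l,\delta}\prod_{l'<l}(1-\psi_{c_{l'},\delta}).$$
The weights are nonnegative. Their sum is at most one, and it equals one at every test node. For large $N$, (13) gives $|(p_l-q)^{(i)}|\le C\delta^{r-i}$ on the support of $\chi_l$. In particular, $|p_\delta-q|\le C\delta_0^r\le\sigma$. Thus $p_\delta$ passes the test for (16).

The derivative $p_\delta^{(r)}$ is a convex combination of $v$ and the $p_l^{(r)}$, plus terms containing derivatives of the weights. Those terms are bounded by $C$. They vanish unless $\delta/2\le|t-t_{c_l}|<\delta$ for some $l$, which at a given node happens for at most $k_1$ scales. The average over all scales therefore passes the test with norm at most
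$$1+3\varepsilon_1+C/N_1\le1+4\varepsilon_1.$$

*Step 4: conclusion.* Theorem 1 gives $p$ satisfying (16) everywhere, with $\|p\|\le1+6\varepsilon_1$. Extend $p-q$ by zero to negative times. The Landau–Kolmogorov inequality on a half-line bounds its derivatives of order less than $r$ by $C\sigma^{1/r}$. The strategy $u$ with $p^u=p$ is safe by (16). For small $\sigma$, (14) and (15) give
$$|u|\le1+6\varepsilon_1+2\varepsilon_1(1+|u|).$$
Hence $|u|\le1+20\varepsilon_1=1+\varepsilon$. ∎

### D. Stable Linear Plants on an Infinite Horizon

Consider $\dot x=Ax+Bu+\Delta_\omega(t)$ and $y=C_yx$, with $u,y$ scalar and $A$ Hurwitz. Assume that the transfer function $G(s)$ is nonzero. If $A$ includes a stabilizing nominal controller, then $u$ is the correction made by a safety filter, and $\mu_\infty$ is the least peak correction.

**Theorem 3.** *For such a plant, the following statements are equivalent.*

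*(a) All zeros of $G$ have negative real part.*

*(b) For every $\varepsilon\in(0,1]$, there is $k=k(G,\varepsilon)$ such that $\mu_\infty\le(1+\varepsilon)\mu_k$ for all horizons, scenario sets, information structures, and closed safe intervals.*

*(c) There are $k$ and $C$ such that $\mu_\infty\le C\mu_k$ for all such data.*

*Proof.* After subtracting the unforced output, we may use a minimal realization of order $n$ that starts at rest. Constants may depend on $G$. Clearly (b) implies (c).

*(a) implies (b).* Assume that $\mu_k\le1$ and that $E$ is finite. Fix a large $T_0$ and a node $a$ at time $mT_0$, where $m\ge0$ is an integer. Let $k=(n+1)k_2$. Helly's theorem gives a state at $a$, reachable with authority one, from which every test of size at most $k_2$ in $W(a,2T_0)$ can be passed with authority one.

This state is bounded uniformly in $a$, because $A$ is Hurwitz. The plant has a normal form (12). For a suitable $k_2$, Theorem 2 therefore gives a safe input on this window, of authority at most $1+\varepsilon/2$. Precede it by the input that reaches the chosen state, and follow it by zero.

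Along a branch, call these inputs $u_m$ and their outputs $y_m$. Take a smooth partition of unity $\vartheta_m\ge0$ on $[0,\infty)$, with $\vartheta_m$ supported in $[mT_0,(m+2)T_0]$ and $|\vartheta_m^{(i)}|\le CT_0^{-i}$. The output $y=\sum_m\vartheta_my_m$ is causal and safe.

By (a), $1/G$ is a polynomial of degree $r$ plus the transform of an exponentially decaying kernel $\varkappa$. The input producing $y$ differs from $\sum_m\vartheta_mu_m$ by Leibniz terms and by
$$\sum_m\int_0^t\varkappa(t-t')\big(\vartheta_m(t')-\vartheta_m(t)\big)y_m(t')\,dt'.$$
The derivatives of $y_m$ of order less than $r$ are uniformly bounded, and $\sum_m|\vartheta_m(t')-\vartheta_m(t)|\le C|t-t'|/T_0$. Both errors are thus at most $C/T_0$. Choosing $T_0$ large proves (b).

*(c) implies (a).* Suppose that $G(s_0)=0$ with $\operatorname{Re}s_0\ge0$. Since $G(s)/(s-s_0)$ is stable, the function
$$I(t)=\int_0^te^{s_0(t-t')}y(t')\,dt'$$
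is bounded under every bounded input. Choose a smooth $y^*$, zero on $[0,1]$ and with bounded derivatives, for which $I$ is unbounded. If $\operatorname{Re}s_0>0$, use a bump with $\int e^{-s_0t}y^*\ne0$. Otherwise, let $y^*(t)=\cos(|s_0|t)$ for $t\ge2$. With one scenario and $K(t)=\{y^*(t)\}$, we have $\mu_\infty=\infty$.

Given $k$ test times, split them into groups at every gap longer than three. Each group has length at most $3k$. Starting from rest one unit before a group, or at time zero, join $y^*$ smoothly and track it through the group by inverting the plant. Then steer the state to zero in unit time. The required input is bounded in terms of $G$ and $k$. Hence $\mu_k<\infty$ for every $k$, and (c) fails. ∎

## IV. Examples

### A. Elastic Actuator with Relative Degree Difference Two

The flexible joint studied in [3] has the form
$$\dot x_1=x_2,\quad \dot x_2=\alpha\sin x_1-\beta(x_1-x_3)+\Delta_2,\quad \dot x_3=x_4,\quad \dot x_4=\beta'(x_1-x_3)+u/J_m+\Delta_4,$$
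with positive parameters. Let $\Delta_2,\Delta_4$ be uniformly bounded measurable signals, and let the state be measured exactly. For a constraint on the load angle $x_1$, the IRD is four and the DRD is two. This case lies outside the assumptions of [3].

Use the coordinates $z_1=x_1$, $z_2=x_2$, and
$$z_3=\alpha\sin x_1-\beta(x_1-x_3),\qquad z_4=(\alpha\cos x_1-\beta)x_2+\beta x_4.$$
They give (12), with gain $\beta/J_m$. On a finite horizon, the states reachable with $|u|\le2u_{\max}$ are bounded. We can therefore make the drift globally Lipschitz without affecting them.

Theorem 2 yields an alternative. Either $k$ disturbance signals, each checked at one time, rule out every controller with $|u|\le u_{\max}$, or some controller with $|u|\le(1+\varepsilon)u_{\max}$ is safe against all the disturbances.

### B. The Factor Cannot Equal One

Take $r=2$ and one scenario. Let $\varphi$ be piecewise linear with $\varphi(i)=(-1)^i$ for integers $0\le i<N$, and $\varphi=0$ on $[N,\infty)$. Let $p^*$ be the response to $u^*=\operatorname{sign}\varphi$. Require $p(i)=p^*(i)$ for $i=1,\dots,N$.

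The function $\varphi$ is a combination of the kernels $(i-t)_+$. The constraints therefore force $\int\varphi u=\int|\varphi|$, and $\mu_\infty=1$.

Suppose that a proper subset $S$ had $\mu(S)=1$. A supporting hyperplane would give a nonzero combination $\varphi_S$ of the kernels indexed by $S$, with $\varphi_Su^*\ge0$. This function vanishes at the switching times $i-\frac12$, $1\le i<N$, so it is a multiple of $\varphi$. But $\varphi$ has a kink at each of $1,\dots,N$, a contradiction. Thus $\mu_{N-1}<\mu_\infty$, and no fixed test size is exact.

### C. Two Outputs

Let $\dot p=u\in\mathbb R^2$ and $p(0)=0$, with the maximum norm on inputs. Put $p_\pm=(p_1\pm p_2)/2$, so that $|u|_\infty=|\dot p_+|+|\dot p_-|$. Require
$$p_+(i)=i\bmod 2\quad(1\le i\le N),\qquad p_-(N)=N.$$
Both functions must have variation at least $N$, so $\mu_\infty=2$.

For a test of size $k$, the function $p_+$ needs to move at unit speed on at most $k$ unit intervals. With authority $1+k/N$, the remaining speed suffices to bring $p_-$ to $N$. Hence $\mu_k\le1+k/N$. For two outputs, no test size gives a uniform factor below two.

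## V. Conclusions and Future Work

For an integrator chain with one output, the least authority needed for robust safety is determined to any relative accuracy by tests of bounded size. This holds for every relative degree difference and every horizon. The result extends to Lipschitz normal forms on finite horizons with known past uncertainty. Among stable single-input single-output linear plants, its horizon-free form characterizes minimum phase.

The theorems do not provide an efficient algorithm. One must still maximize over tests, and the resulting controllers have memory. Open questions include the true growth of $k(r,\varepsilon)$, and the extension to nonlinear plants with noisy state measurements or state-dependent unmatched terms.
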